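# Exact Minima and All Local Minimizers of Geometry-Aware Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware domain adaptation combines two nuclear norm objectives, domain coherence and class orthogonality, with a weight ratio $\lambda$. The trade-off theorem of Luo, Ren and Chen bounds the combined objective from below and changes regime at $\lambda=1+\sqrt2$. It ignores the class sample sizes and does not address local minimizers. We determine the exact minimum and all local minimizers, for every $\lambda>0$, every dimension and arbitrary sample sizes. For $\lambda\ge1+\sqrt2$, every local minimizer is global. For $\lambda<1+\sqrt2$, every local minimizer has orthogonal classes and nested source and target subspaces, but unequal class counts across domains can create spurious ones. We give a necessary and sufficient condition for this, and show that an arbitrarily small Frobenius penalty removes all of them. The main tool is a trace inequality showing that the two domains can be moved toward each other without increasing any rank or, to first order, the objective.

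## 1 Introduction

Unsupervised Domain Adaptation (UDA) asks for a classifier that is trained with source labels and works on an unlabeled target domain. Its features need two properties. The two domains should look alike within each class (transferability), and different classes should stay apart (discriminability). Improving the first can damage the second (Chen et al., 2019).

Luo et al. (2021) express both properties through nuclear norms. Their trade-off theorem shows that both can hold at a global minimizer when $\lambda\le1+\sqrt2$. Two questions remain. First, the objective is nonconvex and nonsmooth, so a local method need not find a global minimizer. Second, a class often has fewer samples than the feature dimension. This restricts the ranks of the class matrices, and the known bounds may then be unattainable.

In this work we answer both questions for the same objective and the same feasible set, with no added assumption. The contributions are the following.

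- We replace the two lower bounds by the exact minimum for all sample sizes, and we classify all local minimizers (Theorem 3.7). In particular, the loss of orthogonality above $1+\sqrt2$ occurs only when the samples are numerous enough to overfill the feature space.
- We determine exactly when spurious (non-global) local minimizers exist. They occur only for $\lambda<1+\sqrt2$, which is inside the recommended range, and only if some class has different counts in the two domains.
- We prove that in this range a small penalty makes every local minimizer a global minimizer of the original objective, with orthogonal classes and identical source and target subspaces (Theorem 3.9).

## 2 Related Work

### 2.1 Unsupervised Domain Adaptation

Xu et al. (2019) and Cui et al. (2020) enlarge norms of features or predictions to improve transfer. Luo et al. (2021) introduce the objective studied here. The strongest analysis of it that we know is that of Luo et al. (2024), who characterize equality in the bound for the coherence term alone and restate the trade-off theorem with the same two bounds.

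Those trade-off results concern global lower bounds and configurations that attain them. Ours give necessary and sufficient conditions for local optimality, and they account for the sample sizes.

### 2.2 Class-Specific Subspace Learning

The orthogonality term is due to Qiu and Sapiro (2015), and Lezama et al. (2018) use it in deep networks. Wang et al. (2024) describe the local and global optima of the Frobenius-regularized coding rate reduction, a smooth objective on one domain. Our questions are modeled on theirs.

For large $\lambda$ our problem leads to sums of projections, also called fusion frames. Splitting a critical configuration into tight pieces goes back to Benedetto and Fickus (2003) and Casazza and Fickus (2009). Needham and Shonkwiler (2022) exclude spurious minima of the quadratic fusion frame potential when a tight fusion frame exists. Our auxiliary Lemma 3.6 combines this splitting with a transversality argument known from quiver representations and Horn's problem (Schofield, 1992; Belkale, 2006). Proposition 3.8 uses the complement constructions of Kruglyak et al. (2002) and Casazza et al. (2011).

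These works do not treat the coupling of two rank-constrained domains, which is the main difficulty here.

## 3 Proposed Analysis

There are $k$ classes. Class $i$ has feature matrices $Z_i^s\in\mathbb R^{d\times n_i^s}$ and $Z_i^t\in\mathbb R^{d\times n_i^t}$, where $n_i^s,n_i^t\ge0$. Let $Z_i=[Z_i^s,Z_i^t]$, and let $Z^s$, $Z^t$ and $Z$ collect all source columns, all target columns and all columns. For $\lambda>0$ the objective is $\mathcal L=\mathcal L_{CO}-\lambda\mathcal L_{DC}$, where

$$
\mathcal L_{CO}=\sum_i\|Z_i\|_*-\|Z\|_*,\qquad
\mathcal L_{DC}=\sum_i\big(\|Z_i^s\|_*+\|Z_i^t\|_*-\|Z_i\|_*\big).
$$

As in the trade-off theorem, the labels are fixed and the features range over the set $\|Z^s\|_\sigma,\|Z^t\|_\sigma\le\alpha$, where $\|\cdot\|_\sigma$ is the spectral norm and $\alpha>0$. The condition $\|Z\|_\sigma\le\sqrt2\alpha$ then holds automatically. Local minimizers are relative to this set and need not be strict. By homogeneity, **we take $\alpha=1$ in all proofs and auxiliary statements**.

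Put

$$
r_i=\min\{n_i^s,n_i^t,d\},\qquad r=\sum_ir_i,\qquad m_i=\max\{n_i^s,n_i^t\},
$$
$$
\lambda_*=1+\sqrt2,\qquad\kappa=2-\sqrt2,\qquad c=1-\lambda/\lambda_*.
$$

Note that $\sqrt2(1-c)=\lambda\kappa$. Write $A_i=Z_i^sZ_i^{s\top}$, $B_i=Z_i^tZ_i^{t\top}$, $C_i=A_i+B_i$ and $C=\sum_iC_i$. For $S\succeq0$ let $\phi(S)=\operatorname{tr}S^{1/2}$, so that $\|X\|_*=\phi(XX^\top)$. Let $P_S$ be the projection onto the range of $S$, and $Q_S=I-P_S$. All projections are orthogonal, and negative powers of a singular matrix are taken on its range.

### 3.1 Motivation

In this notation the known bounds read as follows.

**Theorem 3.1** (Luo et al., 2021; 2024). *If $\lambda\le\lambda_*$, then $\mathcal L\ge-\lambda\kappa\alpha d$. If $\lambda\ge\lambda_*$, then $\mathcal L\ge\sqrt2\alpha(c\sqrt k\,d-d)$.*

To see how the sample sizes enter, put $\Delta(A,B)=\phi(A)+\phi(B)-\phi(A+B)$. Then $\mathcal L_{DC}=\sum_i\Delta(A_i,B_i)$.

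**Lemma 3.2.**

**(i)** *$\Delta$ is nondecreasing in each argument for the order $\preceq$, and $\mathcal L_{CO}$ is nondecreasing in each $C_i$.*

**(ii)** *$\Delta(A,B)\ge0$, with equality if and only if $AB=0$. In particular $\mathcal L_{CO}\ge0$.*

**(iii)** *On the feasible set, $\Delta(A_i,B_i)\le(\sqrt2-1)\phi(C_i)$ and $\Delta(A_i,B_i)\le\kappa r_i$.*

*Proof.* (i) At $A\succ0$, the derivative of $\Delta(\cdot,B)$ in a direction $E\succeq0$ is $\frac12\operatorname{tr}E(A^{-1/2}-(A+B)^{-1/2})\ge0$. The singular case follows by continuity. Also, $\mathcal L_{CO}$ equals $\Delta(C_i,\sum_{j\ne i}C_j)$ plus terms that do not involve $C_i$.

(ii) We have $\Delta(A,B)\ge\Delta(0,B)=0$, and equality is clear when $AB=0$. The identity

$$
\phi(xx^\top+yy^\top)^2=|x|^2+|y|^2+2\sqrt{|x|^2|y|^2-\langle x,y\rangle^2}
$$

shows that $\Delta(xx^\top,yy^\top)>0$ when $\langle x,y\rangle\ne0$. If $AB\ne0$, there are such vectors with $xx^\top\preceq A$ and $yy^\top\preceq B$, and (i) applies.

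(iii) Concavity of $\phi$ gives the first bound. For the second, we may assume $\operatorname{rank}B_i\le r_i$ by symmetry. Then $\Delta(A_i,B_i)\le\Delta(I,P_{B_i})=\kappa\operatorname{rank}B_i$. ∎

Since $\|Z\|_*\le\sqrt2d$, the lemma gives

$$
\mathcal L\ge-\lambda\kappa r\quad(\lambda>0),\qquad
\mathcal L\ge c\mathcal L_{CO}-(1-c)\|Z\|_*\ge-\lambda\kappa d\quad(\lambda\le\lambda_*).\tag{1}
$$

To study local minimizers we need descent directions. Averaging $A_i$ with $B_i$ does not increase $\mathcal L$, by concavity. However, the average may have rank greater than $n_i^s$, and then no feature matrix realizes it. We next construct a move that respects the ranks.

### 3.2 Geometry-Aware Landscape

We first show that local optimality aligns the domains. We then determine the position of the classes, and combine the two results.

#### 3.2.1 Domain Coherent Constraint

**Lemma 3.3 (Trace inequality).** *For $S,T\succeq0$ and $D=S-T$,*

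$$
\Psi(S,T):=\operatorname{tr}D(S^2+T^2)^{-1/2}D-\operatorname{tr}Q_TS-\operatorname{tr}Q_ST\ \ge\ 0 .
$$

*If equality holds, then $S=H+S'$ and $T=H+T'$, where $H,S',T'\succeq0$ have pairwise orthogonal ranges.*

*Proof.* Define

$$
\psi(S,T)=\operatorname{tr}D(I+S^2+T^2)^{-1}D-\operatorname{tr}Q_TS^2(I+S^2)^{-1}-\operatorname{tr}Q_ST^2(I+T^2)^{-1}.
$$

The range of $D$ lies in that of $S^2+T^2$, and $x^{-1/2}=\frac2\pi\int_0^\infty(u^2+x)^{-1}du$ for $x>0$. Hence

$$
\Psi(S,T)=\frac2\pi\int_0^\infty\psi(S/u,T/u)\,du .
$$

The integrand is continuous, so it suffices to prove both assertions for $\psi$.

The case $T=0$ is trivial. Otherwise write $T=V\Lambda V^\top$ with $V^\top V=I$ and $\Lambda\succ0$. Put $R=(I+S^2)^{-1}$ and

$$
M=V^\top RV,\quad M_2=V^\top R^2V,\quad M_0=V^\top Q_SV,\quad N=V^\top SRV,\quad\Theta=(I+\Lambda M\Lambda)^{-1}.
$$

The Woodbury identity gives

$$
(I+S^2+T^2)^{-1}=R-RV\Lambda\Theta\Lambda V^\top R,\qquad(I+S^2+T^2)^{-1}V\Lambda=RV\Lambda\Theta .
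$$

Expanding $D^2$, the first trace in $\psi$ is therefore $\operatorname{tr}(I-R)+\operatorname{tr}\Theta\Lambda M_2\Lambda-2\operatorname{tr}\Theta N\Lambda$. The second is $\operatorname{tr}(I-R)-\operatorname{tr}(I-M)$. Thus

$$
\psi=\operatorname{tr}(I-M)+\operatorname{tr}\Theta\Lambda M_2\Lambda-2\operatorname{tr}\Theta N\Lambda-\operatorname{tr}(I+\Lambda^2)^{-1}\Lambda M_0\Lambda .
$$

Let $W=R^{1/2}(SV-P_SV\Lambda)$. Since $RQ_S=Q_S$,

$$
W^\top W=I-M-N\Lambda-\Lambda N+\Lambda(M-M_0)\Lambda .
$$

Using $\Theta+\Theta\Lambda M\Lambda=I$, we obtain

$$
\psi=\operatorname{tr}\Theta W^\top W+\operatorname{tr}\Theta\Lambda(M_2-M^2)\Lambda+\operatorname{tr}\big(\Theta-(I+\Lambda^2)^{-1}\big)\Lambda M_0\Lambda+\xi,\tag{2}
$$

where $\xi=\operatorname{tr}\Theta\Lambda M^2\Lambda-\operatorname{tr}(I-\Theta)M$.

All four terms are nonnegative. This is clear for the first. For the second, $M_2-M^2=V^\top RQ_TRV\succeq0$. For the third, $M\preceq I$ implies $\Theta\succeq(I+\Lambda^2)^{-1}$. For the fourth, substitute $M=\Lambda^{-1}(\Theta^{-1}-I)\Lambda^{-1}$ and put $E=\Theta^{1/2}\Lambda^{-1}\Theta^{-1/2}$. Then

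$$
\xi=\operatorname{tr}\Theta\Lambda^{-1}\Theta^{-1}\Lambda^{-1}-\operatorname{tr}\Lambda^{-2}=\tfrac12\|E-E^\top\|_F^2\ge0,
$$

which is Fiedler's classical inequality for a positive definite matrix and its inverse.

If $\psi=0$, the first two terms of (2) give $W=0$ and $Q_TRV=0$. The latter says that $P_T$ commutes with $R$, and hence with $S$. The former gives $H:=SP_T=P_ST$. As $H$ is symmetric, $P_S$ commutes with $T$. Take $S'=SQ_T$ and $T'=TQ_S$. ∎

Multiplying a block $Z_i^s$ or $Z_i^t$ on the right by an orthogonal matrix preserves $\mathcal L$, feasibility and local optimality. We call this a *block rotation*. Up to block rotations, $Z$ is determined by the matrices $A_i$ and $B_i$.

**Theorem 3.4 (Transferability).** *For every $\lambda>0$, every local minimizer can be brought by block rotations to the form*

$$
Z_i^s=[X_i,Y_i^s],\qquad Z_i^t=[X_i,Y_i^t],\qquad X_i\in\mathbb R^{d\times r_i},\tag{3}
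$$

*where each $X_i$ has orthogonal, possibly zero, columns, and:*

**(i)** *each column of $Y_i=[Y_i^s,Y_i^t]$ is orthogonal to all other columns of $Z$;*

**(ii)** *at most one of $Y_i^s,Y_i^t$ is nonzero, and both vanish if $\operatorname{rank}X_i<r_i$.*

*Proof.* **Step 1: a feasible path.** Put $S_i=A_i^{1/2}$, $T_i=B_i^{1/2}$, $D_i=S_i-T_i$, $U_i^s=S_i^{-1}Z_i^s$ and $U_i^t=T_i^{-1}Z_i^t$. Then $U_i^sU_i^{s\top}=P_{S_i}$ and $U_i^tU_i^{t\top}=P_{T_i}$, so $O_i=U_i^{t\top}U_i^s$ has spectral norm at most 1. For $0\le\varepsilon<1/2$ define

$$
Z_i^s(\varepsilon)=(1-\varepsilon)Z_i^s+\varepsilon Z_i^tO_i,\qquad
Z_i^t(\varepsilon)=(1-\varepsilon)Z_i^t+\varepsilon Z_i^sO_i^\top.\tag{4}
$$

The path is feasible, because $Z^s(\varepsilon)$ is a convex combination of $Z^s$ and $Z^t\operatorname{diag}(O_1,\dots,O_k)$, and likewise for the target.

We have $Z_i(\varepsilon)=Z_i(I-\varepsilon K_i)$, where

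$$
K_i=\begin{pmatrix}I&-O_i^\top\\-O_i&I\end{pmatrix},\qquad0\preceq K_i\preceq2I,\qquad Z_iK_iZ_i^\top=D_i^2 .
$$

So the ranges of $C_i(\varepsilon)$ and $C(\varepsilon)$ are constant, and

$$
C_i(\varepsilon)=C_i-2\varepsilon D_i^2+O(\varepsilon^2),\qquad C_i(\varepsilon)\preceq C_i-\varepsilon D_i^2.\tag{5}
$$

It follows that $\|Z_i(\varepsilon)\|_*$ is smooth, with derivative $-\operatorname{tr}D_iC_i^{-1/2}D_i$ at 0. Similarly $\mathcal L_{CO}$ has derivative $-\gamma$, where

$$
\gamma=\sum_i\operatorname{tr}D_i(C_i^{-1/2}-C^{-1/2})D_i .
$$

By (5) and Lemma 3.2(i), $\gamma\ge0$. Pairing the matrices in (4) with the contractions $U_i^s$ and $U_i^t$ gives

$$
\|Z_i^s(\varepsilon)\|_*+\|Z_i^t(\varepsilon)\|_*\ge\operatorname{tr}(S_i+T_i)-\varepsilon\big(\operatorname{tr}Q_{S_i}T_i+\operatorname{tr}Q_{T_i}S_i\big).
$$

Consequently, at every feasible $Z$,

$$
\mathcal L(Z(\varepsilon))\le\mathcal L(Z)-\varepsilon\Big(\gamma+\lambda\sum_i\Psi(S_i,T_i)\Big)+O(\varepsilon^2).\tag{6}
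$$

**Step 2: unmatched directions are isolated.** At a local minimizer, (6) and Lemma 3.3 force $\gamma=0$ and give decompositions $S_i=H_i+S_i'$ and $T_i=H_i+T_i'$. Let $w$ be a unit eigenvector of $D_i^2=S_i'^2+T_i'^2$ with eigenvalue $\sigma^2$, where $\sigma>0$. Then $C_iw=\sigma^2w$ and $C\succeq\sigma^2ww^\top$, so

$$
w^\top C^{-1/2}w\le(w^\top C^{-1}w)^{1/2}\le\sigma^{-1}.
$$

Now $\gamma$ is a sum of terms $\sigma^2(\sigma^{-1}-w^\top C^{-1/2}w)$, so both inequalities are equalities. This gives $Cw=\sigma^2w$, and hence $C_jw=0$ for all $j\ne i$.

**Step 3: the normal form.** Rotate each block so that its columns are orthogonal scaled eigenvectors of $H_i$, then those of $S_i'$ or $T_i'$, then zeros. Use the same columns for $H_i$ in both domains.

Suppose that $S_i'\ne0$ and $\operatorname{rank}H_i<n_i^t$. Choose a nonzero source column $x$ belonging to $S_i'$, and a target column $y$ of class $i$ that is zero or belongs to $T_i'$. By Step 2, $\operatorname{span}\{x,y\}$ is orthogonal to all remaining columns. Replace $y$ by a nearby $y'$ in this span with $|y'|\le1$ and $\langle x,y'\rangle\ne0$. This preserves feasibility and $\mathcal L_{CO}$, and increases $\mathcal L_{DC}$ by $\Delta(xx^\top,y'y'^\top)>0$, a contradiction.

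So $S_i'\ne0$ implies $\operatorname{rank}H_i=n_i^t=r_i$ and $T_i'=0$. The same holds with the domains exchanged. Let $X_i$ consist of the first $r_i$ columns. ∎

We call the nonzero columns of the $Y_i$ *private*. Each contributes $(1+\lambda)-\lambda-1=0$ times its length to $\mathcal L$. With $X=[X_1,\dots,X_k]$, any configuration (3) satisfying (i) therefore has

$$
\mathcal L=\sqrt2\Big(c\sum_i\|X_i\|_*-\|X\|_*\Big).\tag{7}
$$

In (7) we may vary $X$ over all contractions whose range is orthogonal to the private columns.

#### 3.2.2 Class Orthogonal Constraint

The sign of $c$ in (7) decides whether the classes repel or attract each other.

**Theorem 3.5 (Discriminability).** *Let $Z$ be a local minimizer in the form of Theorem 3.4.*

**(i)** *If $\lambda<\lambda_*$, the nonzero columns of $X$ are orthonormal. Moreover, $X$ has no zero column or $\operatorname{rank}Z=d$.*

**(ii)** *If $\lambda\ge\lambda_*$, all $\min\{r,d\}$ singular values of $X$ equal 1.*

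*Proof.* (i) Suppose two columns $x,y$ of $X$ are not orthogonal. Replace them by $x_\theta=x\cos\theta+y\sin\theta$ and $y_\theta=y\cos\theta-x\sin\theta$. This preserves $XX^\top$ and $b=|x|^2+|y|^2$, while $|x_\theta|^2$ has nonzero derivative at 0. The strictly concave function $\sqrt u+\sqrt{b-u}$ has no local minimum on $(0,b)$. So some arbitrarily small $\theta$ decreases $|x_\theta|+|y_\theta|$.

The quantity $\sum_i\|X_i\|_*$ is at most the sum of the column lengths, with equality at $\theta=0$. Since $c>0$, (7) decreases, a contradiction.

Thus all columns $x_j$ are orthogonal, and $\mathcal L=-\lambda\kappa\sum_j|x_j|$. A column with length in $(0,1)$ could be stretched. If $\operatorname{rank}Z<d$, a zero column could be replaced by a short vector orthogonal to the range of $Z$. Either move would decrease $\mathcal L$.

(ii) Suppose $\operatorname{rank}X<\min\{r,d\}$, and take a unit vector $u\in\ker X$. If there is a private column, write one as $\sigma w$ with $|w|=1$ and $\sigma>0$, and shorten it to $\sigma'w$ with $\sigma'=\sqrt{\sigma^2-\varepsilon^2}$. If there is none, take any unit $w$ orthogonal to the range of $X$, and set $\sigma=\sigma'=0$. In both domains replace $X$ by $X'=X+\varepsilon wu^\top$.

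Since $X'X'^\top=XX^\top+\varepsilon^2ww^\top$, the new point $Z'$ is feasible for small $\varepsilon>0$, and

$$
\|Z'\|_*=\|Z\|_*+\sqrt{\sigma'^2+2\varepsilon^2}-\sigma .
$$

Lemma 3.2(i),(ii) give $\|Z_i'\|_*\le\sqrt2\|X_i'\|_*+\|Y_i'\|_*$ and $\Delta(A_i',B_i')\ge\kappa\|X_i'\|_*$. Also $X_i'^\top X_i'\succeq X_i^\top X_i$, because $X^\top w=0$. As $c\le0$,

$$
\|Z_i'\|_*-\lambda\Delta(A_i',B_i')\le\sqrt2c\|X_i\|_*+\|Y_i'\|_* .
$$

Summing over $i$ yields $\mathcal L(Z')-\mathcal L(Z)\le\sigma'-\sqrt{\sigma'^2+2\varepsilon^2}<0$, a contradiction.

Finally, suppose a singular value lies in $(0,1)$, with left singular vector $v$. Replacing $X$ by $(I+\varepsilon vv^\top)X$ is feasible, increases $\|X\|_*$, and decreases no $\|X_i\|_*$. So it decreases (7). ∎

When $\lambda>\lambda_*$ and $r>d$, the classes must overlap. The best overlap is measured by

$$
\Phi=\max\Big\{\operatorname{tr}\Big(\sum_iP_i\Big)^{1/2}:\ P_i\text{ is a projection of rank }r_i\text{ in }\mathbb R^d\Big\}.\tag{8}
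$$

By Cauchy–Schwarz, $\Phi\le\sqrt{rd}$.

**Lemma 3.6 (Overlap).** *Let $r>d$, and consider $F(X)=\sum_i\|X_i\|_*$ on $\{X\in\mathbb R^{d\times r}:XX^\top=I\}$. Every local maximizer has $F(X)=\Phi$. The maximizers are exactly the $X$ with $X_iX_i^\top=\Omega^{-1}P_i$, where $(P_i)$ attains (8) and $\Omega=\sum_iP_i$. For such tuples, $\Omega$ is invertible and commutes with each $P_i$.*

*Proof.* We have $F(X)=\max_U\langle U,X\rangle$, where $U=[U_1,\dots,U_k]$ and $U_i^\top U_i=I_{r_i}$. Since $\max_X\langle U,X\rangle=\|U\|_*=\phi(\sum_iU_iU_i^\top)$, it follows that $\max F=\Phi$.

**Step 1: first order.** Let $X$ be a local maximizer, and let $U$ satisfy $\langle U,X\rangle=F(X)$. Then $X_i=U_i(X_i^\top X_i)^{1/2}$. As $X$ also locally maximizes $\langle U,\cdot\rangle$, the Lagrange condition gives $U=MX$ with $M$ symmetric. Moreover,

$$
M=UX^\top=\sum_iU_i(X_i^\top X_i)^{1/2}U_i^\top\succeq0 .
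$$

From $U_i=MX_i$ we see that $X_i$ has rank $r_i$, that $X_i$ and $U_i$ have the same range $\mathcal V_i$, and that $M\mathcal V_i=\mathcal V_i$. These ranges span $\mathbb R^d$. So $M\succ0$, and $M$ commutes with $P_i=U_iU_i^\top$. Hence

$$
M^2=\Omega=\sum_iP_i,\qquad X_iX_i^\top=\Omega^{-1}P_i,\qquad F(X)=\phi(\Omega).
$$

Let $\mu_1>\dots>\mu_q$ be the eigenvalues of $M$, with eigenspaces $\mathcal E_1,\dots,\mathcal E_q$.

**Step 2: second order.** Fix $a<b$. Let $N_i$ map $\mathcal V_i\cap\mathcal E_a$ into $\mathcal V_i^\perp\cap\mathcal E_b$ and vanish on $(\mathcal V_i\cap\mathcal E_a)^\perp$. We claim that $\sum_iN_i=0$ forces every $N_i=0$. Put

$$
\Xi=\mu_a^{-2}\sum_iN_iN_i^\top,\qquad X_i(\varepsilon)=(I+\varepsilon^2\Xi)^{-1/2}(I+\varepsilon N_i)X_i .
$$

Since $N_iX_iX_i^\top=\mu_a^{-2}N_i$, this path satisfies the constraint. Since $X_i^\top N_i=0$,

$$
X_i(\varepsilon)^\top X_i(\varepsilon)=X_i^\top X_i+\varepsilon^2X_i^\top(N_i^\top N_i-\Xi)X_i+O(\varepsilon^3).
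$$

Up to $O(\varepsilon^3)$, the change in $F$ is therefore

$$
\frac{\varepsilon^2}2\sum_i\operatorname{tr}M^{-1}P_i(N_i^\top N_i-\Xi)
=\frac{\varepsilon^2}2\,\frac{\mu_a-\mu_b}{\mu_a^2}\sum_i\|N_i\|_F^2 .
$$

Local maximality proves the claim.

**Step 3: transversality.** Fix $1\le p<q$. Put $\mathcal E=\mathcal E_1\oplus\dots\oplus\mathcal E_p$, $e=\dim\mathcal E$ and $e_i=\dim(\mathcal V_i\cap\mathcal E)$. Restriction followed by projection defines a linear map

$$
\Gamma:\operatorname{Hom}(\mathcal E,\mathcal E^\perp)\to\bigoplus_i\operatorname{Hom}(\mathcal V_i\cap\mathcal E,\ \mathcal V_i^\perp\cap\mathcal E^\perp).\tag{9}
$$

Its adjoint is $(N_i)\mapsto\sum_iN_i$. This is injective by Step 2, applied to each pair $a\le p<b$. So $\Gamma$ is onto.

Complexify all spaces. Let $\mathcal S$ be the set of tuples $(\mathcal V_i')\in\prod_i\operatorname{Gr}(r_i,\mathbb C^d)$ for which some $e$-dimensional $\mathcal E'$ satisfies $\dim(\mathcal V_i'\cap\mathcal E')\ge e_i$ for all $i$. It is Zariski closed, being the projection of a closed subvariety of a product of Grassmannians.

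The set $\mathcal S$ contains the image of the map $(g,h_1,\dots,h_k)\mapsto(gh_i\mathcal V_i)_i$, where $g,h_i\in GL_d(\mathbb C)$ and $h_i\mathcal E=\mathcal E$. This map is a submersion at the identity. Indeed, varying $h_i$ supplies every block of the tangent space $\operatorname{Hom}(\mathcal V_i,\mathcal V_i^\perp)$ except the one in (9). Varying $g$ supplies those remaining blocks simultaneously, because $\Gamma$ is onto. So $\mathcal S$ contains a nonempty Euclidean open set. The product of Grassmannians is irreducible, so $\mathcal S$ is the whole product.

**Step 4: comparison.** Take any projections $P_i'$ of ranks $r_i$, with sum $\Omega'$, and choose $\mathcal E'$ for their ranges as in Step 3. By Ky Fan's maximum principle, the $e$ largest eigenvalues of $\Omega'$ have sum at least

$$
\operatorname{tr}P_{\mathcal E'}\Omega'\ge\sum_ie_i=\operatorname{tr}P_{\mathcal E}\Omega .
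$$

The right side is the sum of the $e$ largest eigenvalues of $\Omega$. The two partial sums also agree at $e=0$ and $e=d$. Between consecutive values of $e$ considered, the partial sums for $\Omega$ are affine and those for $\Omega'$ are concave. So the spectrum of $\Omega'$ majorizes that of $\Omega$, and $\phi(\Omega')\le\phi(\Omega)$. This proves $F(X)=\Phi$.

Conversely, if $P_i=U_iU_i^\top$ attains (8), apply Step 1 to $U$ and an $X$ maximizing $\langle U,X\rangle$. ∎

#### 3.2.3 Geometry-Aware Constraint

Write $d_i=\operatorname{rank}Z_i$. Call a feasible $Z$ **orthogonally nested** if $Z_i^\top Z_j=0$ for $i\ne j$ and, for each $i$,

$$
\{A_i,B_i\}=\{\alpha^2P_i,\ \alpha^2P_i+G_i\},
$$

where $P_i$ is a projection of rank $\min\{d_i,r_i\}$, $G_i\succeq0$ and $P_iG_i=0$. In particular $G_i=0$ when $d_i\le r_i$. Such a point has

$$
\mathcal L=-\lambda\kappa\alpha\sum_i\min\{d_i,r_i\}.\tag{10}
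$$

Coordinate subspaces realize every integer vector $(d_i)$ with $0\le d_i\le m_i$ and $\sum_id_i\le d$. We can now state the main result.

**Theorem 3.7 (Exact trade-off).** *Let $k$, $d$ and the sample sizes be arbitrary.*

**(i)** *Let $0<\lambda<\lambda_*$. Then*

$$
\min\mathcal L=-\lambda\kappa\alpha\min\{r,d\}.
$$

*A point is a local minimizer if and only if it is orthogonally nested and either $\sum_id_i=d$ or $d_i\ge r_i$ for all $i$. Spurious local minimizers exist if and only if there are classes $i\ne j$ with*

$$
n_i^s\ne n_i^t,\qquad r_j\ge1,\qquad r_i<d<r_j+\sum_{l\ne j}m_l.\tag{11}
$$

**(ii)** *Let $\lambda\ge\lambda_*$ and $r\le d$. Then $\min\mathcal L=-\lambda\kappa\alpha r$, and every local minimizer is global. The minimizers are exactly the orthogonally nested points with $d_i\ge r_i$ for all $i$.*

**(iii)** *Let $\lambda\ge\lambda_*$ and $r>d$. Then*

$$
\min\mathcal L=\sqrt2\alpha(c\,\Phi-d),
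$$

*and every local minimizer is global. For $\lambda=\lambda_*$, the minimizers are exactly the points with $A_i=B_i$ for all $i$ and $\sum_iA_i=\alpha^2I$. For $\lambda>\lambda_*$, they are exactly the points with*

$$
A_i=B_i=\alpha^2\Big(\sum_jP_j\Big)^{-1}P_i,
$$

*where $(P_i)$ attains (8). In the latter case the classes are never pairwise orthogonal.*

*Proof.* (i) Necessity of the stated form follows from Theorems 3.4 and 3.5(i). The value of the minimum follows from (1) and (10), by choosing $d_i\le r_i$ with $\sum_id_i=\min\{r,d\}$.

For sufficiency, let $Z$ be orthogonally nested. If $d_i\ge r_i$ for all $i$, it attains the first bound in (1). Suppose instead that $\sum_id_i=d$, so that $C\succ0$. Put

$$
\mathcal I=\{i:d_i\ge r_i\},\qquad\mathcal J=\{i:d_i<r_i\},\qquad h=\sum_{i\in\mathcal J}d_i .
$$

For a feasible $Z'$ near $Z$, let $C'_{\mathcal I}$ and $C'_{\mathcal J}$ be the sums of the $C_i'$ over these sets. Split the spectral decomposition as $C'_{\mathcal J}=E+E'$, where $E$ keeps the $h$ largest eigenvalues, and put $\tau=\phi(E')$.

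As $Z'\to Z$, we have $\tau\to0$ and $C'_{\mathcal I}+E\to C\succ0$. The tangent bound for the concave function $\phi$, together with $\operatorname{tr}E'\le\tau^2$, gives a constant $K$ such that near $Z$

$$
\phi(C')\le\phi(C'_{\mathcal I}+E)+K\tau^2\le\phi(C'_{\mathcal I})+\phi(E)+K\tau^2 .
$$

Apply the second bound of Lemma 3.2(iii) on $\mathcal I$ and the first on $\mathcal J$. Subadditivity of $\phi$ and $\phi(E)\le\sqrt2h$ then give

$$
\begin{aligned}
\mathcal L(Z')&\ge\phi(C'_{\mathcal I})-\lambda\kappa\sum_{i\in\mathcal I}r_i+c\big(\phi(E)+\tau\big)-\phi(C')\\
&\ge-\lambda\kappa\Big(\sum_{i\in\mathcal I}r_i+h\Big)+c\tau-K\tau^2=\mathcal L(Z)+c\tau-K\tau^2 .
\end{aligned}
$$

Since $c>0$, the point $Z$ is a local minimizer.

By (10), a local minimizer is spurious exactly when $\sum_ld_l=d$, some $d_i>r_i$ and some $d_j<r_j$. For fixed $i\ne j$, the permitted integers are

$$
r_i+1\le d_i\le m_i,\qquad0\le d_j\le r_j-1,\qquad0\le d_l\le m_l\quad(l\ne i,j).
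$$

These ranges are nonempty and allow the sum $d$ exactly when (11) holds. Here we use that, for $r_i<d$, the condition $m_i>r_i$ means $n_i^s\ne n_i^t$.

(ii) By Theorem 3.5(ii), at a local minimizer $X$ has $r$ orthonormal columns. So $Z$ has the stated form. Every point of this form attains the first bound in (1).

(iii) Theorem 3.5(ii) gives $XX^\top=I$. There are therefore no private columns, $A_i=B_i$, and $\mathcal L=\sqrt2(cF(X)-d)$. If $c=0$, this is the same value at all such points. If $c<0$, then $X$ locally maximizes $F$, so Lemma 3.6 gives $F(X)=\Phi$ and the stated form.

In both cases every local minimizer is among the listed points, and all listed points have the same value. A global minimizer exists by compactness, so all of them are global. For $c<0$ the class ranks sum to $r>d$, which excludes orthogonality. ∎

Theorem 3.7 contains Theorem 3.1 and shows when it is tight. For $\lambda\le\lambda_*$, the earlier bound is attained if and only if $r\ge d$. For $\lambda>\lambda_*$, it is attained if and only if $r=kd$, that is, every class has at least $d$ samples in each domain. If $r\le d$, every local minimizer has orthogonal classes for *every* $\lambda>0$.

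For general sample sizes, $\Phi$ is the value at any local maximizer in Lemma 3.6. When the $r_i$ are equal, it has a closed form. Let $\Sigma_k$ be the set of $x$ for which $xI$ is a sum of $k$ projections on some nonzero Hilbert space. Define

$$
x_0=0,\qquad x_1=1,\qquad x_{j+2}=1+\frac1{k-1-x_j}.
$$

Kruglyak et al. (2002) prove the following. The sets $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$ consist of the $x_j$, stopped on reaching $k$. For $k\ge4$,

$$
\Sigma_k=\{x_j\}_{j\ge0}\cup\{x:x(k-x)\ge k\}\cup\{k-x_j\}_{j\ge0},
$$

and the $x_j$ increase to the left endpoint of the middle interval. Let $s_k$ be the concave function on $[0,k]$ that equals $\sqrt x$ on $\Sigma_k$ and interpolates linearly across its gaps.

**Proposition 3.8 (Equal classes).** *If $r_1=\dots=r_k=\rho$ and $x=k\rho/d>1$, then $\Phi=d\,s_k(x)$. In particular, $\Phi=\sqrt{k\rho d}$ when $x(k-x)\ge k$.*

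*Proof.* At a maximizer of (8), $\Omega$ commutes with each $P_i$, so its eigenvalues lie in $\Sigma_k$. Their mean is $x$, and Jensen's inequality gives $\Phi\le d\,s_k(x)$.

Suppose $x(k-x)\ge k$ and $\Omega$ is not scalar. Take $\mathcal E=\mathcal E_1$ in (9). The mean $\bar e$ of the $e_i$ equals $e\mu_1^2/k$, which exceeds $e\rho/d$. Surjectivity of $\Gamma$ and convexity give

$$
e(d-e)\ge\sum_ie_i(d-e-\rho+e_i)\ge k\bar e(d-e-\rho+\bar e)>e(d-e)\frac{x(k-x)}k,
$$

a contradiction. So $\Omega=xI$ and $\Phi=d\sqrt x$.

For the other values of $x$, call $(a,b)$ *tight* if $k$ projections of rank $a$ in $\mathbb R^b$ have a scalar sum. That scalar is $ka/b$. The pairs $v_0=(0,1)$ and $v_1=(1,k)$ are tight. If $(a,b)$ is tight, so is $(b-a,b)$, by taking orthogonal complements. If also $ka>b$, then $(a,ka-b)$ is tight. To see this, let $U_i$ be orthonormal bases of the ranges, complete the rows of $\sqrt{b/(ka)}\,[U_1,\dots,U_k]$ to an orthogonal matrix, and keep the new rows.

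The composite of these operations is $(a,b)\mapsto(b-a,(k-1)b-ka)$, which has determinant 1. It defines tight pairs $v_{j+2}$ from $v_j$, and the scalar of $v_j$ is $x_j$. Since $v_2=(1,k-1)$, both $(v_0,v_1)$ and $(v_1,v_2)$ are bases of $\mathbb Z^2$, and hence so is every consecutive pair.

If $x\in[x_j,x_{j+1}]$, then $(\rho,d)$ is therefore a nonnegative integer combination of $v_j$ and $v_{j+1}$. The corresponding direct sum attains $d\,s_k(x)$. Orthogonal complements cover the intervals $[k-x_{j+1},k-x_j]$. ∎

#### 3.2.4 Penalized Model

The spurious minimizers lie on plateaus: private columns occupy dimensions that another class could use, and shrinking them leaves $\mathcal L$ unchanged. This suggests the objective $\mathcal L_\eta=\mathcal L+\eta\|Z\|_F^2$ on the same feasible set.

**Theorem 3.9 (No spurious minimizers).** *Let $0<\lambda<\lambda_*$ and $0<\eta\le\lambda\kappa/(4\alpha)$. For arbitrary sample sizes, the local minimizers of $\mathcal L_\eta$ are exactly the points with*

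$$
A_i=B_i=\alpha^2P_i,\qquad P_iP_j=0\ \ (i\ne j),\qquad\sum_i\operatorname{rank}P_i=\min\{r,d\},
$$

*where the $P_i$ are projections. Each is a global minimizer of both $\mathcal L_\eta$ and $\mathcal L$.*

*Proof.* Rescaling to $\alpha=1$ replaces $\eta$ by $\eta\alpha$. Along the path (4), the bounds (5) and (6) give

$$
\mathcal L_\eta(Z(\varepsilon))\le\mathcal L_\eta(Z)-\eta\varepsilon\sum_i\|D_i\|_F^2+O(\varepsilon^2).
$$

So a local minimizer has $A_i=B_i$, and it can be put in the form (3) with all $Y_i=0$ and with orthogonal columns in each $X_i$. The rotation in the proof of Theorem 3.5(i) preserves $\|Z\|_F$. Hence all columns $x_j$ of $X$ are orthogonal, and

$$
\mathcal L_\eta=\sum_j\big(-\lambda\kappa|x_j|+2\eta|x_j|^2\big).
$$

Each summand is strictly decreasing for $|x_j|\in[0,1]$. Stretching a column or inserting a new orthogonal one, as before, shows that $X$ has exactly $\min\{r,d\}$ nonzero columns, all of unit length.

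All listed points have the same value of $\mathcal L_\eta$, and a global minimizer is among them, so all are global. They minimize $\mathcal L$ by Theorem 3.7(i). ∎

## 4 Examples

### 4.1 Comparison

Take $\alpha=1$, $k=12$ and 50 samples per class in each domain, which are the sizes of the ImageCLEF benchmark. The table evaluates the formulas above and involves no training.

| $d$ | Theorem 3.1, $\lambda=1$ | Exact, $\lambda=1$ | Theorem 3.1, $\lambda=5$ | Exact, $\lambda=5$ | Orthogonal classes at $\lambda=5$ |
|---|---|---|---|---|---|
| 32 | −18.7 | −18.7 | −213.2 | −213.2 | no |
| 256 | −150.0 | −150.0 | −1705.3 | −955.7 | no |
| 1024 | −599.8 | −351.5 | −6821.2 | −1757.4 | yes |

The class counts agree across domains, so (11) fails and every local minimizer attains the exact value.

### 4.2 Model Analysis

**Unequal counts.** Let $k=d\ge2$. Give every class one sample in each domain, except that $n_1^s=d$. Take $Z_1^s=\alpha I$, let $Z_1^t$ be its first column, and set all other classes to zero. For every $0<\lambda<\lambda_*$ this is a local minimizer with value $-\lambda\kappa\alpha$, while the minimum is $-\lambda\kappa\alpha d$. Such points disappear if the class counts are matched across domains, or if the penalty of Theorem 3.9 is added.

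**Vanishing classes.** Let $\lambda<\lambda_*$. If $r\le d$, every global minimizer gives class $i$ at least $r_i$ dimensions. If $\sum_{l\ne j}r_l\ge d$, then by (10) some global minimizer has $Z_j=0$, and the penalty does not change this. In that regime another term, such as the classification loss, is needed to keep every class represented.

## 5 Conclusion

We determined the exact minimum and all local minimizers of the geometry-aware objective, for all weights and sample sizes. Below $1+\sqrt2$, class orthogonality already follows from local optimality. Spurious minimizers exist there exactly under condition (11), and a small penalty removes them. At and above $1+\sqrt2$, every local minimizer is global. Like the theorem they strengthen, these results treat the features as free variables with fixed labels. They do not cover the classification loss, changing pseudo-labels or the parametrization of the network.
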